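\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\ccf}{\mathcal{F}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\Bbar}{\bar{B}}
\newcommand{\Nbar}{\bar{N}}
\newcommand{\dn}{\partial_\nu}
\newcommand{\Gtil}{\tilde{\Gamma}}

\title{The Exact Differentiability of\\ Reflected Nonlinear Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Newton's statistical manifolds $N^k$, of probability measures with $C_b^k$
log-densities, were proposed as state spaces for the nonlinear filters of reflected
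diffusions. We determine how large $k$ can be when the signal is a smooth elliptic
diffusion, conormally reflected in a smooth bounded domain, and is observed in white
noise through a smooth scalar sensor. The answer depends on an index
$n\in\{1,2,\ldots,\infty\}$ of the model. The posterior lies on $N^k$ at all positive
times if $k<2n$. If $n$ is finite and the prior is generic then, almost surely, the
times at which it lies on $N^{2n}$ form a null set that has Hausdorff dimension one in
every interval; outside a closed null set of times, it is never on $N^{2n+1}$. For a
non-constant affine sensor $n=1$ and every prior is generic, so the filter is off $N^2$
at almost every time. In dimension two or more, with a constant diffusion matrix, the
curvature of the boundary makes $n$ finite for every non-constant sensor that is
real-analytic up to the boundary.
\end{abstract}

\section{Introduction} \label{se:intro}

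{\em Non-parametric information geometry} treats sets of probability measures as
infinite-dimensional manifolds, on which statistical divergences can be differentiated.
It began with the exponential Orlicz manifold of G.~Pistone and C.~Sempi \cite{pise}.
One of its aims is to provide state spaces for evolving distributions, such as the
solutions of the Fokker-Planck equation \cite{brpi} and the posterior distributions of
a {\em nonlinear filter} \cite{newt5,newt9}.

In \cite{newt}, N.J.~Newton constructs manifolds $N^k$ of probability measures whose
log-densities are of class $C_b^k$ on an open set $B$, together with their projective
limit $\Nbar$. They admit both mixture and exponential charts, and all of Amari's
$\alpha$-covariant derivatives. The price is that densities must be bounded away from
zero. Newton therefore proposes to confine the signal $X$ to a bounded domain, by
reflecting or periodic boundary conditions. The conditional distribution $\Pi_t$ of
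$X_t$, given the past of the observation process
\begin{equation}
Y_t=\int_0^t h(X_s)\,ds+W_t, \label{eq:obs}
\end{equation}
is then to be regarded as a process on $N^k$ or $\Nbar$. The technical conditions
needed for this are left open. Since the filtering equation is of second order, one
would like $k\ge2$; and $k=\infty$ is wanted if its coefficients are to be vector
fields.

This paper finds the limit of that programme in the reflecting case, for smooth domains,
smooth elliptic coefficients, conormal reflection and scalar observations. Prediction
imposes a sequence of boundary conditions on the density, whereas Bayes' formula
multiplies it by functions of the sensor $h$. The {\em index} $n$ is the number of the
first boundary condition that multiplication by $h$ fails to preserve. When it is
finite, we show that the unnormalised posterior density $q_t$ satisfies, almost surely
and {\em for all $t>0$ simultaneously},
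\begin{equation}
\nabla^{2n}q_t=2^n\,\Gamma q_t\;Z(t,\rho)\,(\nabla\rho)^{\otimes 2n}
  +\hbox{a term continuous up to }\partial B. \label{eq:intro}
\end{equation}
Here $\rho$ is the distance to the boundary, $\Gamma$ is an explicit boundary operator,
and
\[
Z(t,r)=\int_0^t\frac{e^{-r^2/2(t-s)}}{\sqrt{2\pi(t-s)}}\,dY_s
\]
is a regularised half-derivative of the observation path. For an open dense set of
priors, $\Gamma q_t\not\equiv0$ on an open set of times of full measure. At those times,
membership of $N^{2n}$ is decided by the observation path alone: it holds if and only if
$Z(t,r)$ stays bounded as $r\downarrow0$. We prove that this happens on a null set of
times of Hausdorff dimension one, and that there is no time at which $Z(t,r)$ converges.
So, for these priors, the filter stays on $N^k$ if and only if $k\le 2n-1$.

The index is small in natural examples. It is $1$ for every non-constant affine sensor.
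It is at most $2$ if $h$ varies along a connected piece of the boundary with definite
second fundamental form. In both cases the conclusions hold for every prior in $N^0$.
In dimension two or more, with a constant diffusion matrix, the index is finite for
every non-constant sensor that is real-analytic on $\Bbar$, whatever the smooth domain
and the drift.

The filtering equation for a reflected signal goes back to E.~Pardoux \cite{pard}. That
boundaries limit the regularity of stochastic parabolic equations is well known, chiefly
for the Dirichlet problem. F.~Flandoli \cite{flan} obtained higher regularity under
{\em compatibility relations}; our index is modelled on these, and Proposition
\ref{pr:reg} is a routine result of the same type. N.V.~Krylov \cite{kry1} avoided such
relations by means of weights that allow derivatives to blow up at the boundary. With
gradient noise, Dirichlet solutions can have very low H\"older regularity at a dense set
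of times \cite{kry2}; see also \cite{gere,ledg}. To our knowledge, the pathwise
expansion (\ref{eq:intro}), the resulting description of the exceptional times, and the
curvature obstruction are new.

Section \ref{se:filter} defines the filter and its index, and section \ref{se:expand}
proves (\ref{eq:intro}). Section \ref{se:times} studies $Z$, and can be read on its own
once the definitions at the start of section \ref{se:expand} are known. Section
\ref{se:main} contains the main result, Theorem \ref{th:main}, and the computations of
the index.

Among recent works on boundary regularity, K.~Du \cite{du1,du2} proves $W^{2,p}$ and
Schauder estimates for the Dirichlet problem under a compatibility condition, and
K.-H.~Kim and J.~Ryu \cite{kiry} obtain boundary H\"older estimates for the Neumann
problem with gradient noise. These cover much wider classes of equations than ours. Our
concern is the exact form of the first singular derivative, whatever its order.

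\section{The reflected filter} \label{se:filter}

The following assumptions are in force throughout. $B\subset\R^d$ is bounded, open and
connected, with $C^\infty$ boundary. The functions $a:\Bbar\to\R^{d\times d}$,
$b:\Bbar\to\R^d$ and $h:\Bbar\to\R$ are of class $C^\infty$, and $a$ is symmetric and
positive definite on $\Bbar$. We write $a(\xi,\eta)=\sum a_{ij}\xi_i\eta_j$.

Let $\rho(x)$ be the distance from $x$ to $\partial B$ in the Riemannian metric
$a^{-1}$, and let $\bar x$ be the nearest boundary point. On a sufficiently thin
{\em collar} $\{x\in\Bbar:\rho(x)<r_0\}$, the pair $(r,z)=(\rho(x),\bar x)$ is a smooth
system of coordinates, and $a(\nabla\rho,\nabla\rho)=1$. We alter $\rho$ outside the
collar so that it is smooth on $\Bbar$ and maps $B$ into $(0,1]$. The inward
{\em conormal derivative} is $\dn u=\partial_ru|_{r=0}$.

The signal $X$ is the diffusion with generator
$\frac12\sum a_{ij}\partial_i\partial_j+\sum b_i\partial_i$ and boundary condition
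$\dn u=0$. It is observed as in (\ref{eq:obs}), where $W$ is an independent scalar
Brownian motion. We take as reference measure the invariant distribution $\mu$ of $X$,
whose Lebesgue density is smooth and strictly positive on $\Bbar$. The time reversal
$\hat X$ of the stationary signal is a diffusion of the same type, with the same $a$.
We denote its generator by $L$ and its semigroup by $P_t$. Thus $L$ is the Fokker-Planck
operator of $X$, acting on densities with respect to $\mu$.

The manifold $N^k$ of \cite{newt} consists of the probability measures whose
$\mu$-densities belong to $C_b^k(B)$ and have positive infimum, and
$\Nbar=\bigcap_kN^k$. (Normalised Lebesgue measure yields the same manifolds.) Let
$N_c^k$ be the submanifold on which the density belongs to $C^k(\Bbar)$, as in Remark
2.1(ii) of \cite{newt}. Since $\partial B$ is smooth,
\[
N^{k+1}\subset N_c^k\subset N^k.
\]
We assume that the prior $\Pi_0$ belongs to $N^0$, and set $q_0=d\Pi_0/d\mu$.

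On bounded time intervals the law of $Y$ is equivalent to Wiener measure. All our
conclusions are almost-sure statements that can be checked on such intervals, and so
{\em from now on $\PR$ and $\bE$ refer to a measure under which $Y$ is a standard
Brownian motion}. The Kallianpur-Striebel formula and time reversal show that $\Pi_t$ is
the normalisation of $q_t\,d\mu$, where
\begin{equation}
q_t(x)=\hat\bE_x\Big[q_0(\hat X_t)\exp\Big(\int_0^th(\hat X_{t-s})\,dY_s
  -\frac12\int_0^th(\hat X_{t-s})^2\,ds\Big)\Big], \label{eq:ks}
\end{equation}
and $\hat\bE_x$ integrates out $\hat X$, started at $x$ and independent of $Y$.
Expanding the exponential in iterated integrals gives
\begin{equation}
q_t=\sum_{j\ge0}\ \int_{0<s_1<\cdots<s_j<t}
  P_{t-s_j}hP_{s_j-s_{j-1}}\cdots hP_{s_1}q_0\;dY_{s_1}\cdots dY_{s_j}. \label{eq:chaos}
\end{equation}
This is the unique solution of the Zakai equation in mild form (cf.~\cite{pard}):
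\begin{equation}
q_t=P_{t-\tau}q_\tau+\int_\tau^tP_{t-s}(hq_s)\,dY_s,\qquad 0\le\tau\le t.
  \label{eq:zakai}
\end{equation}

Let $\cd:=\{u\in C^\infty(\Bbar):\dn L^ju=0\hbox{ for all }j\ge0\}$. The {\em index} of
the model is
\begin{equation}
n:=\inf\{j\ge1:\dn L^{j-1}(hu)\not\equiv0\hbox{ for some }u\in\cd\}. \label{eq:index}
\end{equation}
In particular, $n=\infty$ if and only if $h\cd\subset\cd$.

We use three standard facts. In these $2\le p<\infty$, and times lie in a bounded
interval $[0,T]$. Constants $C$ may change from line to line.
\begin{enumerate}
\item[(F1)] $P_t$ is an analytic semigroup on $L^p(B)$. Let $E_p^\theta$ be the domain
of $(1-L)^{\theta/2}$, $\theta\ge0$. Then $\cd=\bigcap_\theta E_p^\theta$ is dense in
each $E_p^\theta$ and, for $\gamma\ge0$,
\[
\|P_t\|_{E_p^\theta\to E_p^{\theta+\gamma}}\le Ct^{-\gamma/2},\qquad
\|P_t-1\|_{E_p^{\theta+\gamma}\to E_p^\theta}\le Ct^{\min\{\gamma/2,1\}}.
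\]
\item[(F2)] (Seeley \cite{see1,see2}.) If $\theta-1/p$ is not an integer then
$E_p^\theta$ is, with an equivalent norm, the closed subspace of the Bessel potential
space $H^{\theta,p}(B)$ on which $\dn L^ju=0$ whenever $2j+1+1/p<\theta$.
\item[(F3)] (Burkholder's inequality; see \cite{brze}.) For $E=E_p^\theta$, $m\ge2$ and
predictable $\Phi$,
$\|\int\Phi_s\,dY_s\|_{L^m(\Omega;E)}^2\le C\int\|\Phi_s\|_{L^m(\Omega;E)}^2\,ds$.
\end{enumerate}
We call an $E$-valued process {\em regular} on an interval if, for some $\delta>0$, it
has a version whose $\delta$-H\"older norm there has moments of all orders. We always
use that version. Suppose that the operators $K_\sigma:E\to E'$, between two of these
spaces, satisfy
\begin{equation}
\int_0^\eta\|K_\sigma\|^2\,d\sigma+\int_0^T\|K_{\sigma+\eta}-K_\sigma\|^2\,d\sigma
  \le C\eta^\epsilon\quad(0<\eta\le T) \label{eq:kernel}
\end{equation}
for some $\epsilon>0$, and that every moment of $\|\Phi_s\|_E$ is bounded on $[\tau,T]$.
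By (F3) and Kolmogorov's continuity criterion, $\int_\tau^tK_{t-s}\Phi_s\,dY_s$ is then
regular in $E'$. By (F1), this applies to $P_\sigma:E_p^\theta\to E_p^{\theta'}$
whenever $\theta'<\theta+1$.

\begin{proposition} \label{pr:reg}
For every integer $0\le k\le2n$, every $2\le p<\infty$ and every $0<\tau<T$, $q$ is
regular in $E_p^k$ on $[\tau,T]$. Almost surely, $(\Pi_t,t>0)$ is a continuous path in
$N_c^k$ for every $k<2n$; if $n=\infty$, it is a continuous path in $\Nbar$.
\end{proposition}

\begin{proof}
Call $\theta$ {\em admissible} if $0\le\theta<2n-1+1/p$ and $\theta-1/p$ is not an
integer. The boundary conditions in (F2) then have $j\le n-2$, and so
$h\cd\subset E_p^\theta$. Multiplication by $h$ is bounded on $H^{\theta,p}$ and $\cd$
is dense in $E_p^\theta$; hence it is bounded on $E_p^\theta$.

Suppose that $\theta$ is admissible and that $q_\tau$ has all moments in $E_p^\theta$.
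Picard iteration of (\ref{eq:zakai}) in $E_p^\theta$, with uniqueness in $L^p$, shows
that these moments stay bounded on $[\tau,T]$. So $q$ is regular in $E_p^{\theta'}$ on
$[\tau',T]$, for all $\theta'<\theta+1$ and $\tau'>\tau$. Starting from $\theta=0$ and
$\tau=0$, we reach any $\theta'<2n+1/p$ in finitely many steps. This proves the first
statement.

By Sobolev embedding, $q$ is continuous in $C^k(\Bbar)$ for $t>0$ and $k<2n$. Jensen's
inequality, applied to (\ref{eq:ks}), gives
\[
q_t\ge(\inf q_0)\exp\Big(\int_0^tP_{t-s}h\,dY_s-\frac t2\sup h^2\Big).
\]
The integral here is regular in $E_p^{1/2}\subset C(\Bbar)$ for $p>2d$. Both sides are
therefore continuous in $(t,x)$, and almost surely $\inf q_t>0$ for all $t>0$.
\end{proof}

\section{The boundary expansion} \label{se:expand}

For $r\ge0$, let $\kappa(\sigma,r)=(2\pi\sigma)^{-1/2}e^{-r^2/2\sigma}$ if $\sigma>0$,
and $\kappa(\sigma,r)=0$ otherwise. Subscripts on $\kappa$ denote partial derivatives.
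Away from $(0,0)$, $\kappa$ is smooth and
\begin{equation}
|\partial_\sigma^j\kappa(\sigma,r)|\le C_j(|\sigma|+r^2)^{-j-1/2}. \label{eq:kapbnd}
\end{equation}
For $t,r>0$, let $Z(t,r):=\int_0^t\kappa(t-s,r)\,dY_s$. We use the continuous version
\begin{equation}
Z(t,r)=\int_0^t\kappa_\sigma(t-s,r)Y_s\,ds
 =\kappa(t,r)Y_t-\int_0^t\kappa_\sigma(\sigma,r)(Y_t-Y_{t-\sigma})\,d\sigma.
 \label{eq:Zpath}
\end{equation}
Since $Y$ is locally H\"older continuous of every order less than $1/2$, almost surely
\begin{equation}
Z(t,r)=O(r^{-\epsilon})\hbox{ as }r\downarrow0,\quad\hbox{for all }t>0\hbox{ and }
  \epsilon>0. \label{eq:Zcrude}
\end{equation}

In the rest of this section $n<\infty$. Define
\begin{equation}
\Gamma u:=\dn L^{n-1}(hu)-h\,\dn L^{n-1}u. \label{eq:Gamma}
\end{equation}
Being a commutator, $\Gamma$ is the restriction to $\partial B$ of a differential
operator of order at most $2n-2$. It does not vanish identically on $\cd$. Fix $p>2d$.
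By the trace theorem, there is a bounded operator $\Gtil:E_p^{2n}\to E_p^2$ such that
$\Gtil u=\Gamma u$ on $\partial B$, and $\Gtil u$ is supported in a fixed compact subset
of the collar. Note that $E_p^2\subset C^1(\Bbar)$, and that the members of $E_p^{1/2}$
are H\"older continuous on $\Bbar$.

\begin{proposition} \label{pr:semi}
For $u\in E_p^{2n}$ and $\sigma>0$,
\[
L^nP_\sigma(hu)=\kappa(\sigma,\rho)\,\Gtil u+R_\sigma u,
\]
where the operators $R_\sigma:E_p^{2n}\to E_p^{1/2}$ satisfy (\ref{eq:kernel}).
\end{proposition}

\begin{proof}
Let $u$ have norm $1$, and put $f=L^{n-1}(hu)\in W^{2,p}$ and $G=\Gtil u$. Since
$hu\in E_p^{2n-2}$, we have $L^nP_\sigma(hu)=LP_\sigma f$. On $\partial B$, $\dn f=G$
and $\dn G=0$. Let
\[
e_\sigma:=(L-\partial_\sigma)\big(G\kappa(\sigma,\rho)\big)
  =\kappa(\sigma,\rho)LG+\kappa_r(\sigma,\rho)\big(GL\rho+a(\nabla G,\nabla\rho)\big).
\]
Integrating in the collar coordinates, we find that
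$\|e_\sigma\|_{L^p}\le C\sigma^{-1+1/(2p)}$.

For $\sigma>0$ and $r\ge0$, the function
$\Psi(\sigma,r):=\int_0^\sigma\kappa(s,r)\,ds=\bE|r+Y_\sigma|-r$ is smooth, solves the
heat equation, and has $\partial_r\Psi(\sigma,0)=-1$. Hence
$v_\sigma:=f+G\Psi(\sigma,\rho)$ belongs to $E_p^2$. It tends to $f$ in $L^p$ as
$\sigma\downarrow0$, and $(L-\partial_\sigma)v_\sigma=Lf+\int_0^\sigma e_s\,ds$.
Duhamel's formula and Fubini's theorem give
\[
P_\sigma f=v_\sigma+\int_0^\sigma R_su\,ds,\quad\hbox{where}\quad
R_\sigma u:=P_\sigma Lf+\int_0^\sigma P_{\sigma-s}e_s\,ds.
\]
Differentiation in $\sigma$ yields the stated identity.

By (F1), $\|R_\sigma u\|_{E_p^{3/4}}\le C\sigma^{-3/8}$. Moreover
\[
R_{\sigma+\eta}u-R_\sigma u=(P_\eta-1)R_\sigma u+\int_0^\eta P_{\eta-s}e_{\sigma+s}\,ds,
\]
and $\|e_{\sigma+s}\|_{L^p}\le C(\sigma+s)^{-1}\le C\sigma^{-3/8}s^{-5/8}$. Each term on
the right therefore has $E_p^{1/2}$-norm at most $C\eta^{1/8}\sigma^{-3/8}$, and
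(\ref{eq:kernel}) holds with $\epsilon=1/4$.
\end{proof}

The next result recovers all the derivatives of order $2n$ from $L^n$.

\begin{proposition} \label{pr:ell}
Suppose that $\zeta\in L^m(0,1)$ and $u\in E_m^{2n}$ for all $2\le m<\infty$, and that
$G\in C^1(\Bbar)$ is supported in a compact subset of the collar. If
$L^nu-G\zeta(\rho)$ is H\"older continuous on $\Bbar$, then
$\nabla^{2n}u-2^nG\zeta(\rho)(\nabla\rho)^{\otimes2n}$ is continuous on $\Bbar$.
\end{proposition}

\begin{proof}
Since $L^ju\in C^1(\Bbar)$ for $j<n$, we have $(L-1)^nu=G\zeta(\rho)+w$ with $w$
H\"older continuous. For some $\delta\in(0,1)$ and all large $m$, $w$ belongs to
$H^{\delta,m}=E_m^\delta$, and so $(L-1)^{-n}w\in H^{2n+\delta,m}\subset C^{2n}(\Bbar)$.

Let $\chi$ be smooth, compactly supported in the collar, and equal to $1$ on the support
of $G$. For $F\in C(\Bbar)$, let
\[
\ct F:=\nabla^{2n}(L-1)^{-n}\big(\chi F\zeta(\rho)\big)
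   -2^n\chi F\zeta(\rho)(\nabla\rho)^{\otimes2n}.
\]
It remains to show that $\ct G$ is continuous. We claim that
\begin{equation}
\|\ct F\|_{L^m}\le C_m\|F\|_\infty\quad\hbox{and}\quad
\|\ct F\|_{W^{1,m}}\le C_m\|F\|_{C^{2n+1}}. \label{eq:Tbnd}
\end{equation}
The first bound follows from (F2). For the second, let $\zeta_j$ be the $j$-fold
primitive of $\zeta$ from $0$, and let $U=2^n\chi F\zeta_{2n}(\rho)$. All derivatives of
$U$ of order less than $2n$ vanish on $\partial B$, so $U\in E_m^{2n}$. By Leibniz's
rule,
\[
(L-1)^nU=\chi F\zeta(\rho)+e,\qquad
\nabla^{2n}U=2^n\chi F\zeta(\rho)(\nabla\rho)^{\otimes2n}+e',
\]
where $e$ and $e'$ involve only the $\zeta_j$ with $j\ge1$, and at most $2n$ derivatives
of $F$. Their $W^{1,m}$-norms are thus at most $C_m\|F\|_{C^{2n+1}}$. Since
$\ct F=e'-\nabla^{2n}(L-1)^{-n}e$ and $W^{1,m}=E_m^1$, (\ref{eq:Tbnd}) follows.

By extension and mollification, $G=\sum_{j\ge0}F_j$ with $F_j$ smooth,
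$\|F_j\|_\infty\le C2^{-j}$ and $\|F_j\|_{C^{2n+1}}\le C2^{2nj}$. Take $m>(2n+1)d$. Each
$\ct F_j$ is continuous, and the Gagliardo-Nirenberg inequality gives
\[
\|\ct F_j\|_\infty\le C\|\ct F_j\|_{L^m}^{1-d/m}\|\ct F_j\|_{W^{1,m}}^{d/m}
  \le C2^{-j(1-(2n+1)d/m)}.
\]
So the series $\ct G=\sum\ct F_j$ converges uniformly.
\end{proof}

\begin{proposition} \label{pr:expand}
Almost surely, for every $t>0$, $q_t$ is of class $C^{2n}$ in $B$ and the tensor field
\[
\nabla^{2n}q_t(x)-2^n\,\Gamma q_t(\bar x)\,Z(t,\rho(x))\,(\nabla\rho(x))^{\otimes2n},
\]
defined for $x\in B$ in the collar, extends continuously to $\partial B$.
\end{proposition}

\begin{proof}
Fix $0<\tau<T$. The process $G_t:=\Gtil q_t$ is regular in $E_p^2$ on $[\tau,T]$, with
H\"older exponent $2\delta<1/2$, say. The integral in (\ref{eq:zakai}) converges in
$E_p^{2n}$, by the proof of Proposition \ref{pr:reg}. So Proposition \ref{pr:semi} shows
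that, for each $t\in(\tau,T]$, almost surely
\begin{equation}
L^nq_t=L^nP_{t-\tau}q_\tau+\int_\tau^tR_{t-s}q_s\,dY_s
   +\int_\tau^t\kappa(t-s,\rho)G_s\,dY_s. \label{eq:three}
\end{equation}
The first two terms on the right are continuous $E_p^{1/2}$-valued processes on
$(\tau,T]$.

In the third term we freeze $G$ at time $t$, as in the theory of controlled paths
\cite{gubi}. For $\tau\le s\le t\le T$, let
\[
I_{s,t}:=\int_s^tG_v\,dY_v-G_t(Y_t-Y_s)
  =\int_s^t(G_v-G_s)\,dY_v-(G_t-G_s)(Y_t-Y_s).
\]
The first expression shows that $I$ is almost surely $2\delta$-H\"older in $(s,t)$, with
values in $E_p^2$. The second shows that
$\|I_{s,t}\|_{L^m(\Omega;E_p^2)}\le C_m(t-s)^{1/2+2\delta}$ for all $m$. Consider the
pairs $s\le t$ with $t-s\le2^{1-j}$ in a grid of mesh $2^{-j/\delta}$. By Markov's
inequality with $m$ large, and the Borel-Cantelli lemma,
$\|I_{s,t}\|\le2^{-j(1/2+\delta)}$ for all these pairs, once $j$ is large. Moving an
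arbitrary pair with $2^{-j-1}<t-s\le2^{-j}$ to the grid changes $I$ by $O(2^{-2j})$.
Hence, with a random $C<\infty$,
\begin{equation}
\|I_{s,t}\|_{C^1(\Bbar)}\le C(t-s)^{1/2+\delta}\quad\hbox{for all }\tau\le s\le t\le T.
  \label{eq:Ibnd}
\end{equation}

At points of $B$, integration by parts shows that the third term in (\ref{eq:three})
equals
\[
G_tZ(t,\rho)-G_t\int_0^\tau\kappa(t-s,\rho)\,dY_s+\kappa(t-\tau,\rho)I_{\tau,t}
  -\int_\tau^t\kappa_\sigma(t-s,\rho)I_{s,t}\,ds.
\]
This is jointly continuous on $(\tau,T]\times B$, and so, with this version,
(\ref{eq:three}) holds almost surely for all $t\in(\tau,T]$. The two middle terms here
belong to $C^1(\Bbar)$. The last belongs to $C^\delta(\Bbar)$, by (\ref{eq:Ibnd}) and
the scaling bound $\|\kappa_\sigma(\sigma,\rho)\|_{C^\delta}\le C\sigma^{-(3+\delta)/2}$.
Letting $\tau\downarrow0$ and $T\uparrow\infty$ along sequences, we conclude that almost
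surely
\begin{equation}
L^nq_t-G_tZ(t,\rho)\hbox{ is H\"older continuous on }\Bbar\hbox{ for every }t>0.
  \label{eq:Lnq}
\end{equation}
By (\ref{eq:Zcrude}), Proposition \ref{pr:ell} applies with $\zeta=Z(t,\cdot)$. Finally,
$G_t(x)-\Gamma q_t(\bar x)=O(\rho(x))$, and $rZ(t,r)\to0$ as $r\downarrow0$.
\end{proof}

The singular term is present at the times in the random set
\[
\co:=\{t>0:\Gamma q_t\not\equiv0\},
\]
which is open by Proposition \ref{pr:reg}. We call the prior {\em generic} if, for some
$t>0$, at least one of $\Gamma P_tq_0$ and $\Gamma(hP_tq_0)$ is not identically zero.

\begin{proposition} \label{pr:generic}
The generic priors form an open dense subset of each $N^k$, and of $\Nbar$. If the prior
is generic then, almost surely, $(0,\infty)\setminus\co$ has Lebesgue measure zero.
\end{proposition}

\begin{proof}
The functions $u\in C_b(B)$ for which $\Gamma P_tu=\Gamma(hP_tu)=0$ for all $t>0$ form a
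closed linear subspace. It omits any $u\in\cd$ with $\Gamma u\not\equiv0$, since then
$\Gamma P_tu\to\Gamma u$ as $t\downarrow0$. Adding a small multiple of such a $u$ to a
non-generic density, and normalising, proves the first statement.

Fix $t>0$ and $z\in\partial B$, and let $F=\Gamma q_t(z)$. In the $j$'th kernel of
(\ref{eq:chaos}), one of the time gaps is at least $t/(j+1)$. We use (F1) in this gap to
pass from $L^p$ to $E_p^{2n-1}$. Multiplication by $h$ is bounded on both spaces, and so
the kernel has $E_p^{2n-1}$-norm at most $C^{j+1}$. By (F3) the series converges in
$L^2(\Omega;E_p^{2n-1})$, and $u\mapsto\Gamma u(z)$ is bounded on $E_p^{2n-1}$. The
$j$'th Wiener chaos component of $F$ thus satisfies $\bE F_j^2\le C^{j+1}/j!$.

We now use the familiar zero-one argument for analytic Wiener functionals. Since
$\sum2^jF_j\in L^2$, $F$ is the image of an $L^2$ variable under the Ornstein-Uhlenbeck
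operator that multiplies the $j$'th chaos by $2^{-j}$. Let $\xi_1,\xi_2,\ldots$ be the
Wiener integrals of an orthonormal basis of $L^2(0,t)$. That operator factorises over
these coordinates. By Mehler's formula, for each $k$ and almost every $(\xi_i,i>k)$, $F$
is a real-analytic function of $(\xi_1,\ldots,\xi_k)$, up to a null set. So
$\PR(F=0\,|\,\xi_i,i>k)\in\{0,1\}$. These conditional probabilities converge to
$\PR(F=0)$ as $k\to\infty$, which is therefore $0$ or $1$.

If it is $1$, then the kernels of $F_0$ and $F_1$ vanish: $\Gamma P_tq_0(z)=0$, and
$\Gamma P_{t-s}(hP_sq_0)(z)=0$ for $0<s<t$. Letting $s\uparrow t$ gives
$\Gamma(hP_tq_0)(z)=0$. Now $\Gamma P_tq_0(z)$ and $\Gamma(hP_tq_0)(z)$ are
real-analytic in $t>0$. For a generic prior and a suitable $z$, they have only countably
many common zeros. So $\PR(t\in\co)=1$ for all but countably many $t$, and Fubini's
theorem completes the proof.
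\end{proof}

\section{The exceptional times} \label{se:times}

This section concerns the Brownian motion $Y$ alone. Let
\begin{equation}
\ce:=\Big\{t>0:\sup_{0<r\le1}|Z(t,r)|<\infty\Big\},\qquad
\omega(r):=\sqrt{\log(1/r)\,\log\log\log(1/r)}. \label{eq:Edef}
\end{equation}
Part (iii) of the next proposition is proved by the small-ball method of A.~Dvoretzky
\cite{dvor}.

\begin{proposition} \label{pr:typical}
\begin{enumerate}
\item[(i)] For each $t>0$, almost surely
$\limsup_{r\downarrow0}\pm Z(t,r)/\omega(r)=\sqrt{2/\pi}$.
\item[(ii)] Almost surely, $\ce$ is meagre and has Lebesgue measure zero.
\item[(iii)] Almost surely, there is no $t>0$ for which $Z(t,r)$ has a finite limit as
$r\downarrow0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $V_\sigma=Y_t-Y_{t-\sigma}$ and $Z_0(r)=\int_{r^2}^t\kappa(\sigma,0)\,dV_\sigma$. As
$r$ decreases, $Z_0$ is a Brownian motion run with the clock $(2\pi)^{-1}\log(t/r^2)$.
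The law of the iterated logarithm gives (i) with $Z_0$ in place of $Z$. We integrate by
parts, and use (\ref{eq:kapbnd}) and the bound
$|\kappa_\sigma(\sigma,r)-\kappa_\sigma(\sigma,0)|\le Cr^2\sigma^{-5/2}$, to obtain
\[
|Z(t,r)-Z_0(r)|\le C\Big(|V_t|+r^{-1}\sup_{\sigma\le r^2}|V_\sigma|
   +r^2\int_{r^2}^t\sigma^{-5/2}|V_\sigma|\,d\sigma\Big).
\]
Almost surely $V_\sigma=O(\sigma^{1/2}\log^{1/4}(1/\sigma))$ as $\sigma\downarrow0$. The
right-hand side is then $O(\log^{1/4}(1/r))$, which proves (i).

By (i) and Fubini's theorem, $\ce$ is almost surely null. It is a countable union of
closed subsets of $(0,\infty)$, and closed null sets are nowhere dense. This proves
(ii).

For (iii), fix $0<\tau<T$. Let $r_j=\ell^{-j}$, with $\ell$ to be chosen, and let
$D_j(t)=Z(t,r_j)-Z(t,2r_j)$. The kernel of $D_j$ is $r_j^{-1}g(\sigma/r_j^2)$, where
$g=\kappa(\cdot,1)-\kappa(\cdot,2)$ is bounded and integrable. For $t\ge\tau$ and large
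$i,j$, it follows that
\[
\bE D_j(t)^2\ge v:=\int_0^1g^2\,d\sigma>0,\qquad |\bE D_i(t)D_j(t)|\le C\ell^{-|i-j|}.
\]
We choose $\ell$ so large that, by diagonal dominance, the covariance matrix of
$(D_j(t),J<j\le2J)$ has all its eigenvalues at least $v/2$. Bounding the Gaussian
density by its maximum gives
\[
\PR\big(|D_j(t)|\le\epsilon\hbox{ for all }J<j\le2J\big)
  \le\big(2\epsilon/\sqrt{\pi v}\big)^J.
\]
Choose $\epsilon>0$ such that $2\epsilon\ell^7/\sqrt{\pi v}\le1/2$. By the
Borel-Cantelli lemma, for all large $J$, every point $t$ of a grid of mesh $\ell^{-7J}$
in $[\tau,T]$ has $\max_{J<j\le2J}|D_j(t)|>\epsilon$. By (\ref{eq:kapbnd}) and
(\ref{eq:Zpath}), $|\partial_tZ(t,r)|\le Cr^{-3}\sup_{[0,T]}|Y|$, so these $D_j$ vary by
$O(\ell^{-J})$ between neighbouring grid points. Hence $\limsup_j|D_j(t)|\ge\epsilon$
for every $t\in[\tau,T]$, which proves (iii).
\end{proof}

We show next that $\ce$ is nevertheless large. The proof looks for times that are
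{\em slow points} in the sense of J.-P.~Kahane \cite{kaha}, expressed through wavelet
coefficients as in \cite{eslo}. At such a time each scale makes a bounded contribution
to $Z$. To keep the sum of the contributions bounded, we also require each block of
scales to push it back towards zero. A similar idea occurs in N.G.~Makarov's work on
Bloch functions \cite{maka}.

\begin{proposition} \label{pr:dim}
Almost surely, $\ce\cap I$ has Hausdorff dimension $1$ for every interval
$I\subset(0,\infty)$ of positive length.
\end{proposition}

\begin{proof}
By Brownian scaling and countability, it suffices to treat one compact interval
$I\subset(0,1)$.

{\em Step 1: a sufficient condition.} Let $\varphi=1_{[0,1/2)}-1_{[1/2,1)}$ and, for
$i\ge0$ and $0\le k<2^i$, let $\xi_{ik}=2^{i/2}\int\varphi(2^is-k)\,dY_s$. These
variables and $Y_1$ are independent standard Gaussians. The L\'evy-Ciesielski series for
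$Y$ converges uniformly. So, by (\ref{eq:Zpath}), for all $t\in I$ and $r>0$,
\begin{equation}
Z(t,r)=Y_1\int_0^t\kappa(\sigma,r)\,d\sigma
  +\sum_{i\ge0}\sum_k\xi_{ik}\,\psi(2^it-k,2^{i/2}r), \label{eq:haar}
\end{equation}
where $\psi(x,\lambda):=\int_0^1\varphi(s)\kappa(x-s,\lambda)\,ds$. The function
$\psi(\cdot,0)$ is continuous, and
\begin{equation}
|\psi(x,\lambda)|\le C(1+\lambda^2+|x|)^{-3/2}\quad\hbox{for all }x\in\R,\ \lambda\ge0.
  \label{eq:psi}
\end{equation}
This follows from (\ref{eq:kapbnd}) and $\int\varphi=0$ if $|x|\ge2$ or $\lambda\ge1$,
and from the local integrability of $\kappa(\cdot,0)$ otherwise. With
$w(x):=(1+|x|)^{1/4}$ we have, uniformly in $x$,
\begin{eqnarray}
\sum_kw(x-k)|\psi(x-k,\lambda)| & \le & C(1+\lambda)^{-1/2}, \label{eq:fine}\\
\sum_kw(x-k)|\psi(x-k,\lambda)-\psi(x-k,0)| & \le & C\lambda\quad(\lambda\le1).
  \label{eq:coarse}
\end{eqnarray}
The first bound follows from (\ref{eq:psi}). The second holds because its left-hand side
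is at most $C\int_0^\infty w(\sigma)\sigma^{-1/2}\min\{1,\lambda^2/\sigma\}\,d\sigma$.

Let $H(l,K)$ be the closed set of those $t\in I$ for which
\[
|\xi_{ik}|\le Kw(2^it-k)\ \ (i<l,\hbox{ all }k),\qquad
\Big|\sum_{i<l'}\sum_k\xi_{ik}\psi(2^it-k,0)\Big|\le K\ \ (l'\le l).
\]
These sets decrease with $l$. In (\ref{eq:haar}), apply (\ref{eq:coarse}) to the levels
with $2^{i/2}r\le1$, and (\ref{eq:fine}) to the others. The resulting geometric series
are bounded uniformly in $r$, and so
\begin{equation}
\textstyle\bigcap_lH(l,K)\subset\ce\quad\hbox{for every }K<\infty. \label{eq:suff}
\end{equation}

{\em Step 2: selection.} Fix an integer $\ell>4$. For $j\ge0$, let $\ccf_j$ be generated
by the $\xi_{ik}$ with $i<j\ell$, and let
\begin{eqnarray*}
\Lambda_j(t) & := & \{(i,k):j\ell\le i<(j+1)\ell,\ 0\le k<2^i,\ |2^it-k|\le2^{i/2}\},\\
\Delta_j(t) & := & \sum_{(i,k)\in\Lambda_j(t)}\xi_{ik}\psi(2^it-k,0),\qquad
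\Sigma_j(t)\ :=\ \sum_{j'<j}\Delta_{j'}(t).
\end{eqnarray*}
Let $A_j(t)$ be the event that
\[
|\xi_{ik}|\le Kw(2^it-k)\hbox{ for all }(i,k)\in\Lambda_j(t),\quad\hbox{and}\quad
\Sigma_j(t)\Delta_j(t)\le0.
\]
By a union bound, we can choose $K=K(\ell)$ so that the first condition has probability
at least $1/2$ for all $j$ and $t$. That condition is independent of $\ccf_j$. It is
unchanged when the signs of all the variables in it are reversed, whereas $\Delta_j(t)$
changes sign. Hence $\PR(A_j(t)\,|\,\ccf_j)\ge1/4$.

If $A_j(t)$ occurs for all $j<J$, then $|\Delta_j(t)|\le C\ell K$ for $j<J$, by
(\ref{eq:fine}). The sign condition gives
$|\Sigma_{j+1}|\le\max\{|\Sigma_j|,|\Delta_j|\}$, and so $|\Sigma_j(t)|\le C\ell K$ for
$j\le J$. As for the coefficients omitted from the $\Lambda_j(t)$, almost surely there
is a $K_0<\infty$ such that $|\xi_{ik}|\le K_0(1+i)$ for all $i,k$. The omitted indices
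at level $i$ have $w(2^it-k)\ge2^{i/8}$ and, by (\ref{eq:psi}), contribute at most
$CK_0(1+i)2^{-i/4}$ to $\sum_k|\xi_{ik}\psi(2^it-k,0)|$. An incomplete block of levels
is controlled by (\ref{eq:fine}). There is therefore a random $K'<\infty$, not depending
on $J$ or $t$, such that
\begin{equation}
A_j(t)\hbox{ occurs for all }j<J\quad\Longrightarrow\quad t\in H(J\ell,K').
  \label{eq:carry}
\end{equation}

{\em Step 3: a random measure.} Let $\nu_J$ be the measure on $I$ with density
\[
f_J(t):=\prod_{j<J}\frac{1_{A_j(t)}}{\PR(A_j(t)\,|\,\ccf_j)}.
\]
For each $t$ this is a martingale in $J$, of mean $1$. Given $\ccf_j$, the product of
the $j$'th factors of $f_J(t)$ and $f_J(t')$ has mean at most $4$. The mean is exactly
$1$ if $|t-t'|>2^{1-j\ell/2}$, because $\Lambda_j(t)$ and $\Lambda_j(t')$ are then
disjoint. At most $1+(2/\ell)\log_2(2/|t-t'|)$ values of $j$ fail this test, so that
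\[
\bE f_J(t)f_J(t')\le C|t-t'|^{-4/\ell}.
\]
The martingale $\nu_J(I)$ is thus bounded in $L^2$, and its limit is positive with
positive probability. For $0<\gamma<1-4/\ell$, the energies
$\iint|t-t'|^{-\gamma}\,d\nu_J\,d\nu_J$ have bounded means, and so their lower limit is
almost surely finite. With positive probability, therefore, a subsequence of $(\nu_J)$
converges weakly to a non-zero measure of finite $\gamma$-energy. By (\ref{eq:carry})
and (\ref{eq:suff}), this measure is carried by $\ce\cap I$. The energy method
\cite{mope} now shows that $\PR(\dim(\ce\cap I)\ge\gamma)>0$.

Since $\psi$ is bounded, $\ce\cap I$ is unaffected by changes to $Y_1$ and to finitely
many of the $\xi_{ik}$. By Kolmogorov's zero-one law, this probability is $1$. We finish
by letting $\ell\to\infty$ and $\gamma\uparrow1$.
\end{proof}

\section{The filter on the manifolds} \label{se:main}

\begin{theorem} \label{th:main}
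Under the assumptions of section \ref{se:filter}, suppose that the index $n$ is finite
and the prior is generic. Then, almost surely, $\co$ is an open set of full measure in
$(0,\infty)$, and:
\begin{enumerate}
\item[(i)] $\Pi_t\in N_c^{2n-1}$ for every $t>0$;
\item[(ii)] for $t\in\co$, $\Pi_t\in N^{2n}$ if and only if $t\in\ce$;
\item[(iii)] the set $\{t>0:\Pi_t\in N^{2n}\}$ is meagre and null, and meets every
interval of positive length in $(0,\infty)$ in a set of Hausdorff dimension $1$;
\item[(iv)] for $t\in\co$, $\Pi_t\notin N_c^{2n}$, and in particular
$\Pi_t\notin N^{2n+1}$.
\end{enumerate}
Furthermore, for each fixed $t>0$, almost surely, for all $z\in\partial B$,
\begin{equation}
\limsup_{r\downarrow0}\frac{\pm\partial_r^{2n}\log q_t(r,z)}{\omega(r)}
  =2^n\sqrt{\frac2\pi}\;\frac{|\Gamma q_t(z)|}{q_t(z)}. \label{eq:lil}
\end{equation}
\end{theorem}

\begin{proof}
The statement about $\co$ is Proposition \ref{pr:generic}, and (i) is Proposition
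\ref{pr:reg}. In view of (i), $\Pi_t\in N^{2n}$ if and only if $\nabla^{2n}q_t$ is
continuous and bounded in $B$, and $\Pi_t\in N_c^{2n}$ if and only if it is continuous
up to $\partial B$. For $t\in\co$, Proposition \ref{pr:expand} shows that the first
property is equivalent to the boundedness of $Z(t,\cdot)$ on $(0,1]$, and that the
second implies the convergence of $Z(t,r)$ as $r\downarrow0$. This proves (ii) and, by
Proposition \ref{pr:typical}(iii), also (iv).

The complement of $\co$ is relatively closed and null, hence nowhere dense, and so every
interval contains a subinterval of $\co$. Part (iii) now follows from (ii) and
Propositions \ref{pr:typical}(ii) and \ref{pr:dim}. Finally, by (i) and Proposition
\ref{pr:expand},
\[
\partial_r^{2n}\log q_t(r,z)=\frac{2^n\,\Gamma q_t(z)}{q_t(r,z)}\,Z(t,r)+O(1),
\]
and (\ref{eq:lil}) follows from Proposition \ref{pr:typical}(i).
\end{proof}

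\subsection{The index} \label{se:index}

\begin{proposition} \label{pr:examples}
\begin{enumerate}
\item[(i)] $n=1$ if and only if $\dn h\not\equiv0$. This holds for every non-constant
affine $h$.
\item[(ii)] If $B=(0,1)$, $a=1$ and $b=0$, then $n$ is the least $j$ for which
$h^{(2j-1)}$ is non-zero at $0$ or at $1$. In particular, every value of $n$ occurs.
\item[(iii)] If $n=1$, or if $n<\infty$ in (ii), then every prior is generic and, almost
surely, $\co=(0,\infty)$.
\item[(iv)] If $h$ is constant near $\partial B$ then $n=\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $u\in\cd$ we have $\dn(hu)=u\,\dn h$, and $1\in\cd$. A non-constant affine $h$
attains its minimum at a boundary point, where $\nabla h$ is a non-zero multiple of
$\nabla\rho$. This proves (i). In (ii), $\cd$ consists of the smooth functions whose odd
derivatives vanish at $0$ and $1$, and the claim follows from Leibniz's rule. For
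$u\in E_p^{2n}$, we have $\Gamma u=u\,\dn h$ in case (i), and
$\Gamma u=\pm2^{1-n}h^{(2n-1)}u$ in case (ii). So (iii) follows from the strict
positivity of $P_tq_0$ and $q_t$. Part (iv) is immediate from (\ref{eq:index}).
\end{proof}

On an interval, the analytic sensor $h(x)=\cos\pi x$ in (ii) has infinite index. One
might hope to arrange the same in higher dimensions, by adapting the sensor and the
drift to the domain. Curvature prevents this.

\begin{proposition} \label{pr:curv}
Let $d\ge2$. In (i) and (ii), let $V$ be a non-empty, connected, open subset of
$\partial B$ on which the second fundamental form, in the metric $a^{-1}$, is definite.
\begin{enumerate}
\item[(i)] If $h$ is not constant on $V$, then $n\le2$ and every prior is generic.
\item[(ii)] If $n=\infty$, then all derivatives of $h$ of positive order vanish on $V$.
\item[(iii)] If $a$ is constant, and $h$ is non-constant and real-analytic on a
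connected neighbourhood of $\Bbar$, then $n<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
In the collar coordinates,
\[
2L=\partial_r^2+(\beta_0+r\beta_1+r^2\beta_2+\cdots)\partial_r+S_0+rS_1+\cdots,
\]
where the series are Taylor expansions in $r$, the $\beta_j$ are functions on
$\partial B$, and the $S_j$ are differential operators of order at most two on
$\partial B$. The coefficient $Q$ of the second derivatives in $S_1$ is the
$r$-derivative of the inverse metric on the level sets of $\rho$. Up to sign, it is
twice the second fundamental form, and so it is definite on $V$.

Every $f\in C^\infty(\partial B)$ is the boundary value of some $u\in\cd$. Indeed, we
can solve $Lu=0$ in formal powers of $r$, with $u=f$ and $\partial_ru=0$ at $r=0$, and
then apply Borel's lemma.

In proving (i), we may suppose that $\dn h\equiv0$, by Proposition \ref{pr:examples}.
Differentiating the identity $L(hu)-hLu=uLh+a(\nabla h,\nabla u)$, we find that, for
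smooth $u$ with $\dn u=0$,
\begin{equation}
\dn L(hu)-h\,\dn Lu=u\,\dn Lh+Q(d_zh,d_zu). \label{eq:second}
\end{equation}
If $n\ge3$, this vanishes for all $u\in\cd$. Taking the boundary values of $u$ to be $1$
and then $h$, we obtain $Q(d_zh,d_zh)=0$, so that $h$ is constant on $V$. Under the
hypothesis of (i), therefore, $n=2$ and (\ref{eq:second}) is $\Gamma u$. It follows that
$\Gamma(hu)-h\Gamma u=u\,Q(d_zh,d_zh)$. For $u=P_tq_0$ this is not identically zero, and
so the prior is generic.

For (ii), suppose that $n=\infty$. By (i), $h$ is constant on $V$, and we may take the
constant to be $0$. Both $h$ and $h^2$ belong to $\cd$. Suppose, for a contradiction,
that over $V$
\[
h=r^m(h_0+rh_1+r^2h_2+r^3h_3+\cdots),\qquad m\ge1,\quad h_0\not\equiv0.
\]
If $m=2j+1$ then $\dn(2L)^jh=m!\,h_0$ on $V$, which is impossible. So $m$ is even.

Let $u\in\cd$ have an expansion $r^{2k}(u_0+ru_1+r^2u_2+\cdots)$ over an open subset of
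$V$. We claim that
\begin{equation}
u_1=-\frac{k}{2k+1}\,\beta_0u_0. \label{eq:u1}
\end{equation}
For $k=0$ this is the condition $\dn u=0$. For $k\ge1$, the function $2Lu\in\cd$ has the
expansion
\[
r^{2k-2}\big(2k(2k-1)u_0+2k((2k+1)u_1+\beta_0u_0)r+\cdots\big),
\]
and (\ref{eq:u1}) follows by induction. Applying it to $h$ and to $h^2$, we obtain
\[
\frac{m}{m+1}\,\beta_0h_0^2=-2h_0h_1=\frac{m}{2m+1}\,\beta_0h_0^2.
\]
So $\beta_0=0$ on the non-empty open set $V':=\{z\in V:h_0(z)\ne0\}$.

We now work over $V'$, where $u_1=0$ for all such $u$. The coefficient of $r^{2k+1}$ in
$2Lu$ is then $(2k+3)(2k+2)u_3+2k\beta_2u_0+S_1u_0$. When $k=0$ it vanishes, since
$\dn Lu=0$. A second induction, again applied to $2Lu$, shows that
\begin{equation}
u_3=-c_kS_1u_0-c_k'\beta_2u_0, \label{eq:u3}
\end{equation}
for numerical constants with $c_0=1/6$, $c_0'=0$ and
\[
(2k+3)(2k+2)c_k=1+2k(2k-1)c_{k-1}.
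\]
Since $6+2k(2k-1)<(2k+3)(2k+2)$ for $k\ge1$, we have $c_k<1/6$ for all $k\ge1$.

Take $u\in\cd$ with an arbitrary smooth boundary value $f$. We apply (\ref{eq:u3}) to
$u$ with $k=0$, and to $hu\in\cd$ with $k=m/2$. This gives, on $V'$,
\[
h_3f-\textstyle\frac16h_0S_1f=-c_{m/2}S_1(h_0f)-c_{m/2}'\beta_2h_0f.
\]
Comparing the terms of second order in $f$, we obtain $(c_{m/2}-1/6)h_0Q=0$ on $V'$.
This contradiction proves (ii).

In (iii) the metric is Euclidean after a linear change of coordinates. The second
fundamental form is then definite near a point of $\Bbar$ farthest from the origin. If
$n$ were infinite, (ii) and analyticity would force $h$ to be constant.
\end{proof}

\begin{remark} \label{re:final}
\begin{enumerate}
\item[(i)] Suppose that $\dn h\not\equiv0$. Then, for every prior in $N^0$, the filter
almost surely lies on $N^1$ at all positive times, on $N^2$ exactly at the times in
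$\ce$, and on $N^3$ at no positive time. The right-hand side of (\ref{eq:lil}) is the
deterministic number $\sqrt{8/\pi}\,|\dn h(z)|$.
\item[(ii)] In the same case, (\ref{eq:Lnq}) shows that $Lq_t$ is unbounded whenever
$t\notin\ce$. At almost every time, then, the Fokker-Planck term of the filtering
equation is not a tangent vector even to $N^0$.
\item[(iii)] The loss of smoothness is caused by the observations. Without them, the
density $P_tq_0$ defines a point of $\Nbar$ for every $t>0$.
\end{enumerate}
\end{remark}

\section{Concluding Remarks}

For a smooth, conormally reflected signal with a scalar sensor and a generic prior, we
have shown that the filter stays on $N^k$ precisely when $k<2n$. None of this conflicts
with the propositions of \cite{newt}, and the periodic case proposed there is
unaffected. It does restrict the reflecting case. The manifold $N^1$ is always
available, but $N^2$ requires $\dn h\equiv0$. The Fr\'echet manifold $\Nbar$ is
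available if the sensor is constant near the boundary. Conversely, if $\Nbar$ is to
serve for all priors, the sensor must be flat to infinite order wherever the second
fundamental form is definite.

Some questions remain. When $n\ge2$ the set $\co$ may omit a closed null set of times,
and we have not determined the exact regularity of the posterior at those times, nor for
non-generic priors. Vector observations, oblique reflection and domains with corners
have not been treated.

\end{document}
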